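# Large D-optimal two-factor designs maximize the breakdown point of ℓ₁-type M-estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Mizera and Müller (2001) conjectured that D-optimal designs maximize the quantity $\mathcal M(X)$ that determines the breakdown point of ℓ₁-type M-estimators. We prove this for every exact D-optimal design in the additive two-factor model, with arbitrary numbers of levels, once the number of runs exceeds an absolute constant. At most finitely many designs can therefore be exceptions. We also treat additive models with $t$ factors, assuming that the largest number of levels and the number of runs per level exceed a constant depending on $t$. There the ℓ₁-estimator has, at every D-optimal design, the highest breakdown point of all equivariant estimators, and $\mathcal M(X)$ is within $t-1$ of its maximum over all designs.

KEYWORDS: Breakdown point; D-optimality; ℓ₁-estimator; Edge connectivity; Spanning trees

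## 1 Introduction

Let $t\ge2$ qualitative factors have $b=b_1\ge\dots\ge b_t\ge2$ levels, and let $N$ responses follow the additive model $y=X\theta+\varepsilon$. The columns of $X$ are indexed by the levels. A run $e$ at levels $e_1,\dots,e_t$ contributes the row
$$x_e=1_{e_1}+\dots+1_{e_t},$$
where $1_u$ is the unit vector of level $u$. A design is any list of $N$ level combinations, repetitions allowed, for which $X$ has the maximal rank $p=1+\sum_j(b_j-1)$. It is *D-optimal* if it maximizes, among designs with $N$ runs, the product of the nonzero eigenvalues of $X^\top X$. We call this product the determinant. Put
$$m(E,X)=\max_{X\theta\neq0}\frac{\sum_{e\in E}|x_e^\top\theta|}{\sum_e|x_e^\top\theta|},\qquad \mathcal M(X)=\min\{\operatorname{card}E:\ m(E,X)\ge1/2\},$$
and let $\mathcal N(X)$ be the largest number of zero coordinates of a nonzero vector $X\theta$.

With outliers in the responses only, the ℓ₁-estimator and other ℓ₁-type M-estimators, such as Huber's, have breakdown point $\mathcal M(X)/N$. No regression equivariant estimator has a breakdown point above $\lceil (N-\mathcal N(X))/2\rceil/N$. See He et al. (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999). Write $d_u$ for the number of runs at level $u$, and
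$$\delta=\min_u d_u,\qquad K=N/b,\qquad k=\lfloor K\rfloor .$$
The indicator of a level is of the form $X\theta$, so every design satisfies
$$\mathcal M(X)\le\lceil (N-\mathcal N(X))/2\rceil\le\lceil\delta/2\rceil\le\lceil k/2\rceil. \tag{1.1}$$

Mizera and Müller (2001) computed $\mathcal M(X)$ in several examples, one of them a $3\times3$ two-factor model. These led them to conjecture that D-optimal designs also maximize $\mathcal M(X)$, so that no choice between efficiency and robustness is needed. We prove the following.

**Theorem 1** *There is an absolute constant $N_0$ such that, for $t=2$, any numbers of levels and any $N\ge N_0$, every D-optimal design maximizes $\mathcal M(X)$. If $b\ge3$, the maximum is $\lceil k/2\rceil$. If also $k\ge3$, every D-optimal design has $N-\mathcal N(X)=k$.*

**Theorem 2** *For every $t\ge 2$ there is a constant $C_t$ with the following property. If $b\ge C_t$ and $N\ge C_tb$, then every D-optimal design satisfies*
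$$\max_e m(\{e\},X)=1/\delta,\qquad N-\mathcal N(X)=\delta,\qquad \mathcal M(X)=\lceil\delta/2\rceil\ge\lceil k/2\rceil-\lceil q\rceil,$$
*where $q=(p-b)/b<t-1$. If in addition $q\le1/3$, then $\mathcal M(X)=\lceil k/2\rceil$.*

Whenever $\mathcal M(X)=\lceil k/2\rceil$, no other pair of a design and an equivariant estimator tolerates more outliers. The theorems require no divisibility conditions, and they cover sparse layouts whose D-optimal designs are unknown. The constant $N_0$ comes from a compactness argument and is not explicit. For $t\ge3$ and $q>1/3$ we do not know whether the term $\lceil q\rceil$ is needed. Some condition on $b$ is needed, as Section 6 shows.

Hubert (1997) found the breakdown point of the ℓ₁-estimator in complete two-way tables. In incomplete tables, the determinant counts the spanning trees of a bipartite multigraph, and $N-\mathcal N(X)$ is its edge connectivity. Bailey and Cameron (2011) ask whether high connectivity is a feature of optimal block designs. Bailey et al. (2013) verified maximal connectivity for certain D-optimal designs with blocks of size two. Cheng et al. (1985) showed that multigraphs with the most spanning trees are nearly balanced when the number of vertices is fixed and the number of edges is large. Boesch's conjecture that the optimal simple graphs are almost regular is proved in the preprint arXiv:2612.25831. That theorem concerns degrees, with no prescribed bipartition. Theorem 1 has to control all cuts, and in Theorem 2 the ℓ₁ problem does not reduce to cuts.

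## 2 Consequences of D-optimality

On the row space of $X$ use the inner product $\langle x,x'\rangle=x^\top(X^\top X)^-x'$, with norm $|\cdot|$. The leverages $h_e=|x_e|^2$ sum to $p$, and $\sum_e\langle x,x_e\rangle^2=|x|^2$. Let $\bar x$ be the mean of all rows and $\bar x_u$ the mean of the rows at level $u$. Since $d_u\bar x_u=X^\top X1_u$,
$$\langle\bar x_u,x\rangle=x(u)/d_u .$$
Hence the mean leverage at $u$ is $1/d_u+s_u$, where $s_u$ is the mean of $|x_e-\bar x_u|^2$ over the runs at $u$.

For distinct levels $u,v$ of one factor put
$$D=1_u-1_v,\qquad R_{uv}=|D|^2,\qquad\omega_{uv}=D-\bar x_u+\bar x_v.$$
The vectors $\bar x_u,\bar x_v,\omega_{uv}$ are orthogonal, so
$$R_{uv}=1/d_u+1/d_v+|\omega_{uv}|^2. \tag{2.1}$$

**Proposition 1** *Let $X$ be D-optimal. Let $x$ be the row of any level combination, $e$ a run at $u$, $f$ a run at $v$, and $z_{ef}=x_e-x_f-D$. Then*
$$(1-h_e)(1+|x|^2)+\langle x_e,x\rangle^2\le1,\qquad |x|^2\le\rho:=\frac p{N-p+1}, \tag{2.2}$$
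$$(1-\langle x_e,D\rangle)^2+R_{uv}(1-h_e)\le1, \tag{2.3}$$
$$d_u-d_v\le1+(d_u+d_v)s_u\le(d_u+d_v)\max_g h_g, \tag{2.4}$$
$$(1-\langle z_{ef},D\rangle)^2\le1+R_{uv}|z_{ef}|^2,\qquad 2|\omega_{uv}|^2\le R_{uv}\max_{e,f}|z_{ef}|^2. \tag{2.5}$$

**Proof.** The first expression in (2.2) is the factor by which the determinant changes when $x$ replaces $x_e$; this is the exchange formula of Fedorov (1972). Summing it over all runs gives $|x|^2\le\rho$. Taking $x=x_e-D$ gives (2.3).

The mean of $\langle x_e,D\rangle$ over the runs at $u$ is $1/d_u$. Averaging (2.3) and using (2.1), we get
$$(1-1/d_u)^2+(1/d_u+1/d_v)(1-1/d_u-s_u)\le1.$$
This is the first inequality of (2.4). The second holds because $1/d_u+s_u$ is a mean leverage.

Replacing $x_e,x_f$ by $x_e-D,x_f+D$ subtracts $z_{ef}D^\top+Dz_{ef}^\top$ from $X^\top X$. It therefore multiplies the determinant by $(1-\langle z_{ef},D\rangle)^2-R_{uv}|z_{ef}|^2$. The mean of $\langle z_{ef},D\rangle$ over $e,f$ is $-|\omega_{uv}|^2$, and (2.5) follows. □

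Let $n_{uw}$ count the runs at both $u$ and $w$. Constants in $O(\cdot)$ depend only on $t$.

**Proposition 2** *Let $X$ be D-optimal, with $K$ sufficiently large in terms of $t$. Then $\delta\ge k-2\lceil q\rceil$, and $\delta=k$ if $q\le1/3$. For levels $u,v$ of factor $j$, a level $w$ of another factor, and any runs $e,f$,*
$$d_u=\frac N{b_j}\bigl(1+O(K^{-1})\bigr),\qquad|\omega_{uv}|^2=O\Bigl(\frac1{Kd_u}\Bigr), \tag{2.6}$$
$$n_{uw}=d_ud_w/N+O\bigl(\sqrt{d_ud_w/K}\bigr), \tag{2.7}$$
$$\langle x_e,x_f\rangle=\sum_{l:\,e_l=f_l}\frac1{d_{e_l}}-\frac{t-1}N+O(K^{-3/2}). \tag{2.8}$$

**Proof.** We have $\rho=O(1/K)$. Also $|z_{ef}|^2\le4\rho$, since $z_{ef}$ is a difference of two admissible rows. Thus (2.6) follows from (2.4), (2.5) and (2.1).

Let $v$ be the least replicated level of factor $j$, and put $r=N/b_j$. By (2.4),
$$d_us_u\ge \frac{d_u(d_u-d_v-1)}{d_u+d_v},$$
and this is trivially true for $u=v$. The right side is convex in $d_u$, and the left sides sum to $p-b_j$. Jensen's inequality gives $r-d_v-1\le(r+d_v)(p-b_j)/N$. So either $d_v=r\ge K$, or
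$$d_v>1+(N-2p)/b_j\ge K-1-2q.$$
Hence $\delta\ge k-2\lceil q\rceil$.

Suppose $q\le1/3$. For levels of the first factor, $s_u\le\rho-1/d_u=q/K+O(K^{-2})$. Then (2.4) gives $d_u-d_v<2$, so all these levels have at least $k$ runs. The other factors have $b_j\le2b/3$, and their levels have at least $k$ runs by (2.6).

Finally, put $\pi_j=\sum_v(d_v/N)1_v$ and $\omega_u=\sum_v(d_v/N)\omega_{uv}$, with sums over factor $j$ and $\omega_{uu}=0$. Then
$$1_u-\pi_j=\bar x_u-\bar x+\omega_u,\qquad|\omega_u|^2=O\bigl(1/(Kd_u)\bigr).$$
Taking the inner product with $\bar x_w$, whose norm is $d_w^{-1/2}$, gives (2.7). Summing over the levels of $e$ gives $x_e=\sum_l\bar x_{e_l}-(t-1)\bar x+\sum_l\omega_{e_l}$. Its inner product with $x_f$ gives (2.8). □

## 3 $\mathcal M(X)$ in models with several factors

The bound $h_e\le\rho$ alone gives $m(\{e\},X)\le\rho$, which can be too large by a factor close to $t$. To get the exact value, we split off the effects of the levels of $e$.

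**Proof of Theorem 2.** Put $\eta=1/b+K^{-1/2}$, which is as small as we wish if $C_t$ is large. For $\varphi=X\theta$, let $\bar\varphi(w)$ be the mean of $\varphi$ at level $w$. Since $\varphi_f=\sum_g\langle x_f,x_g\rangle\varphi_g$, (2.8) gives
$$|\varphi_f|\le\sum_j|\bar\varphi(f_j)|+O(\eta/K)\|\varphi\|_1. \tag{3.1}$$

Fix a run $e$. Let $S_j$ be the set of runs at level $e_j$, and put
$$J=\{j:d_{e_j}\le4t\delta\},\qquad S=\bigcup_{j\in J}S_j.$$
Then $\operatorname{card}S=O(K)$, and by (2.7),
$$n_{e_jw}=O(\eta)\,d_w\qquad(j\in J,\ w\ne e_j). \tag{3.2}$$
Write $\varphi=\varphi^0+\psi$, where $\varphi^0=\sum_{j\in J}c_j1_{S_j}$ and $\psi$ is orthogonal in $\mathbb R^N$ to these indicators. Then $\psi$ lies in the column space of $X$, and $\bar\psi(e_j)=0$ for $j\in J$. Applying (3.1) to $\psi$ gives
$$|\psi_e|\le\Bigl(\frac1{4\delta}+O(\eta/K)\Bigr)\|\psi\|_1\le\frac{\|\psi\|_1}{2\delta}.$$
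Now sum (3.1) for $\psi$ over $f\in S$, using (3.2) and $\sum_wd_w|\bar\psi(w)|\le t\|\psi\|_1$. We obtain $\sum_{f\in S}|\psi_f|=O(\eta)\|\psi\|_1\le\|\psi\|_1/4$. As $\varphi^0$ vanishes outside $S$,
$$\|\varphi\|_1\ge\|\varphi^0\|_1+\tfrac12\|\psi\|_1\ge\|\varphi^0\|_1+\delta|\psi_e|.$$

For $j\in J$, let $d'_j$ count the runs of $S_j$ that lie in no other $S_l$, $l\in J$. By (3.2), $d_j'\ge d_{e_j}/2$. Define $\chi_f=1-(d_{e_j}-\delta)/d_j'$ on those runs, and $\chi_f=1$ on the remaining runs of $S$. Then $|\chi_f|\le1$, and $\chi$ sums to $\delta$ over each $S_j$, $j\in J$. Therefore
$$\|\varphi^0\|_1\ge\Bigl|\sum_{f\in S}\chi_f\varphi^0_f\Bigr|=\delta|\varphi^0_e|.$$

Together these inequalities give $\|\varphi\|_1\ge\delta|\varphi_e|$. So $m(E,X)\le\operatorname{card}E/\delta$, and every nonzero $X\theta$ has at least $\delta$ nonzero coordinates. The indicator of a least replicated level gives the reverse bounds. Proposition 2 supplies the assertions involving $k$. □

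## 4 The two-factor model with many replications

Let $t=2$ and $a=b_2$. A design is a connected bipartite multigraph with sides $A,B$ of sizes $a,b$, and one edge for each run. After changing the sign of the columns in $B$, an edge $e=wu$ has $x_e=1_w-1_u$, and $X^\top X$ is the Laplacian. For any two vertices, $R_{zz'}=|1_z-1_{z'}|^2$ is the effective resistance between them. We use the elementary theory of electrical networks as in Lyons and Peres (2016, Chapter 2).

Let $\lambda$ be the edge connectivity. Then
$$\|X\theta\|_1=\int\operatorname{card}\{\text{edges leaving }\{\theta>c\}\}\,dc\ge\lambda\max_e|x_e^\top\theta|,$$
with equality for the indicator of one side of a minimum cut. Thus $N-\mathcal N(X)=\lambda$ and $\mathcal M(X)=\lceil\lambda/2\rceil$.

If $k\le2$, every design has $\mathcal M(X)=1$. If $a=b=2$, the determinant is proportional to the third elementary symmetric function of the four cell counts. It is maximal only when they differ by at most one. This also maximizes $\lambda$, which is the sum of the two smallest counts.

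It remains to show that only finitely many D-optimal designs have
$$b\ge3,\qquad k\ge3,\qquad\lambda<k. \tag{4.1}$$
Suppose that there is a sequence of such designs with $N\to\infty$. We pass to subsequences freely.

**Proposition 3** *Along this sequence, $K$ is bounded.*

**Proof.** Suppose $K\to\infty$. It suffices to prove that eventually $\delta=k$. Indeed, if $b\to\infty$, then $\lambda=\delta$ by Theorem 2. If $a,b$ are fixed, (2.7) shows that all cell counts are $(1+o(1))N/(ab)$. For $b\ge3$, a cut of the complete bipartite graph with at least two vertices on each side has more than $a$ edges. So again $\lambda=\delta$.

By Proposition 2 we may assume $b<3a$. Take $u,v$ on either one of the two sides. Let that side have $c$ vertices and mean degree $\kappa$, and let the other side have mean degree $\kappa'$. Both means are of order $K$. By (2.6) and (2.7), degrees differ from their means by $O(1)$, and all cell counts are $\kappa'/c+O(\sqrt K)$. Put
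$$\Delta=d_u-d_v=O(1),\qquad \sigma_w=n_{uw}-n_{vw}=O(\sqrt K).$$

Let $\phi$ be the potential of the unit current from $u$ to $v$. If $uw$ and $vw'$ are edges, (2.5) and (2.1) give
$$\phi(w)-\phi(w')\le\tfrac12R_{uv}R_{ww'}\le\frac2{\kappa\kappa'}+O(K^{-3}). \tag{4.2}$$
Define the linear map $\Pi$ by $\Pi1_z=\sum_{z'}(n_{zz'}/d_z)1_{z'}$, with the sum over the opposite side. For vectors $\psi,\psi'$ with sum zero that are supported on the same side,
$$\langle\psi,\psi'\rangle=\sum_z\psi(z)\psi'(z)/d_z+\langle\Pi\psi,\Pi\psi'\rangle. \tag{4.3}$$
This follows from $\langle 1_z-\Pi1_z,x\rangle=x(z)/d_z$. Write $\omega=\omega_{uv}=\Pi(1_u-1_v)$. Its positive and negative parts are supported on neighbours of $u$ and of $v$ respectively. So (4.2) and (4.3) give
$$\sum_w\frac{\omega(w)^2}{d_w}+|\Pi\omega|^2=|\omega|^2=\sum_w\omega(w)\phi(w)\le\frac{\|\omega\|_1}{\kappa\kappa'}+O(K^{-3}).$$
Now $\sum_w|\kappa\omega(w)-\sigma_w|=O(1)$, and $y^2\ge|y|-\operatorname{dist}(y,\mathbb Z)$ for real $y$. Hence the first sum on the left is at least $\|\omega\|_1/(\kappa\kappa')-O(K^{-3})$. It follows that $|\Pi\omega|^2=O(K^{-3})$. Since $|\omega_{ww'}|=O(1/K)$, (4.3) now yields, for all $w,w'$ on the other side,
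$$\phi(w)-\phi(w')=\langle1_w-1_{w'},\omega\rangle=\frac{\sigma_w-\sigma_{w'}}{\kappa\kappa'}+O(K^{-5/2}). \tag{4.4}$$
By (4.2) and integrality,
$$\sigma_w-\sigma_{w'}\le2\quad\text{whenever }uw,\ vw'\text{ are edges.} \tag{4.5}$$

Let $\bar\sigma,\bar\sigma'$ be the means of $\sigma$ over the edges at $u$ and at $v$. By (4.4), (2.1) and (2.8), the quantities in (2.3) for an edge $e=uw$ are
$$\phi(u)-\phi(w)=\frac1{d_u}-\frac{\sigma_w-\bar\sigma}{\kappa\kappa'}+O(K^{-5/2}),$$
$$R_{uv}=\frac1{d_u}+\frac1{d_v}+\frac{\bar\sigma-\bar\sigma'}{\kappa\kappa'}+O(K^{-5/2}),\qquad h_e=\frac1\kappa+\frac1{\kappa'}-\frac1N+O(K^{-3/2}).$$
Substituting and multiplying by $\kappa^2$, we get
$$\Delta-1+\frac2c-\frac1{\kappa'}\sum_z(n_{uz}^2-n_{vz}^2)+\frac{2\kappa}{\kappa'}(\sigma_w-1)\le o(1).$$
Suppose that the counts at $u$ dominate, entry by entry, some rearrangement of the counts at $v$. Then the sum equals $\Delta(2\kappa'/c+O(\sqrt K))$, and so
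$$(\Delta-1)(1-2/c)+2(\kappa/\kappa')(\sigma_w-1)\le o(1). \tag{4.6}$$

If $n_{uw}\ge n_{uw'}+2$, then (4.5), applied to every $v\neq u$, shows that the counts at $w$ dominate those at $w'$. This contradicts (4.6) with the sides interchanged. So the counts at any one vertex differ by at most one, and (4.6) applies whenever $\Delta\ge0$.

If now $d_v<k$, some $u$ on the same side has $d_u>k$. That side has $c\ge3$, because $N/c\le N/b+O(1)$ and $b\geq3$. Taking $w$ with $\sigma_w\ge1$ contradicts (4.6). □

**Proposition 4** *Along the sequence, $N/a$ is bounded.*

**Proof.** We may take $k\ge3$ fixed. If $N/a\to\infty$, then $\rho\le1/2+o(1)$. By (2.4), degrees on one side eventually differ by a factor of at most 4. By the triangle inequality for resistances, $|z_{ef}|^2\le2\rho$ in (2.5). Hence, uniformly in $w,w'\in A$,
$$R_{ww'}\le\frac{1/d_w+1/d_{w'}}{1-\rho}\to0.$$
For $u\in B$, the number $s_u$ is half a mean of such resistances. So (2.4) shows that degrees in $B$ eventually differ by at most one, and are at least $k$. A cut with fewer than $k$ edges must then separate two vertices of $A$. Their resistance would exceed $1/k$, a contradiction. □

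## 5 The two-factor model with few replications

We are left with a sequence $G_n$ satisfying (4.1), in which $k\ge3$ is fixed and the mean degrees of both sides are bounded and at least $k$. These properties are symmetric in $A$ and $B$, and we no longer assume $a\le b$. Note that $\rho<2$.

We shall repair a defect with the help of edges far away from it. Limits of graphs were used to count spanning trees by Lyons (2005), with an error $o(N)$ in the logarithm. Here a single vertex or cut matters, so we pass to the limit in ratios of determinants.

**Proposition 5** *No $G_n$ has a vertex of degree one. Moreover $\limsup_n\max_eh_e<1$, and the degrees are bounded.*

**Proof.** A leaf in $A$ can be attached to any vertex of $B$ without changing the determinant. If there is one, (2.2) therefore gives $1+R_{uv}\le\rho$ for all $u,v\in B$. Then $d_ws_w\le(d_w-1)(\rho-1)/2$ for $w\in A$, and summation gives
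$$2(b-1)\le(N-a)\frac{2p-N-1}{N-p+1}.$$
But $N\ge3\max(a,b)$ implies $2p-N-1\le b-3$ and $N-p+1>(N-a)/2$. This is a contradiction.

Suppose $h_e\to1$ for $e=wu$. Take other edges $f=wu'$ and $g=w'u$. Their inner products with $x_e$ tend to zero, because the squares are at most $h_e(1-h_e)$. Let $\Gamma$ be the Green function grounded at $w$. Then $\Gamma(u',u)\to0$ and $\Gamma(w',u)\to1$, while $\Gamma(w',w')\le4$. The strong Markov property gives
$$\Gamma(u',w')\Gamma(w',u)\le\Gamma(u',u)\Gamma(w',w'),$$
so $\Gamma(u',w')\to0$. Thus $R:=R_{w'u'}=1+h_f+h_g+o(1)$. By (2.2), $h_f,h_g\ge R/(1+R)$. Hence $R\ge1+\sqrt2-o(1)$, contrary to $R\le\rho<2$.

The bound on the degrees now follows from (2.4). □

For the Green function $\Gamma$ of a grounded network, write $\Gamma(z)=\Gamma(z,z)$. Delete an edge $wu$, with $w\in A$ and $u\in B$. Seen from $w$, $u$ and the ground, the remaining network is a star whose arms have resistances $\alpha,\beta,\gamma\ge0$ respectively. We call these the *parameters* of the edge, and put $s=1+\alpha+\beta$. After the edge is restored, the resistance between its ends is $1-1/s$, and
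$$\Gamma(w)=\gamma+\frac{\alpha(1+\beta)}s,\qquad\Gamma(u)=\gamma+\frac{\beta(1+\alpha)}s,\qquad\Gamma(w,u)=\gamma+\frac{\alpha\beta}s. \tag{5.1}$$
By Kirchhoff's law, the numbers $\alpha/s$ sum to one over the edges at $w$, and the numbers $\beta/s$ sum to one over the edges at $u$. Call a vertex *light* if its degree is below $k$ and *heavy* if it is above $k$. Then
$$\begin{aligned}&\text{a light }v\in B\text{ has an edge with }(k-1)\Gamma(v)\ge1+\alpha,\\&\text{a heavy }u\in B\text{ has an edge with }k\beta\le1+\alpha.\end{aligned} \tag{5.2}$$

Put $\tau=1/(k-2)$. The following elementary statement is used twice.

**Proposition 6** *Let $0<P\le\tau$, $Q\le\tau$ and $\alpha,\beta\ge0$. Suppose that*
$$k\beta\le1+\alpha,\qquad\frac{\alpha(1+\beta)}{1+\alpha+\beta}\le P,\qquad\beta\ge Q-\frac{(\tau-Q)(\alpha-P)_+}{1+P+\tau}, \tag{5.3}$$
*and that*
$$(k-1)Q\ge1+\tfrac8{11}P\ \text{ if }k\ge4,\qquad 3Q\ge1+2P\ \text{ if }k=3. \tag{5.4}$$
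*Then $k=3$ and $P=Q=1$.*

**Proof.** Put $U=(\alpha-P)_+$. The second inequality of (5.3) gives $U(1+\beta-P)\le P^2$. The right side of the third increases with $Q$. To prove that $k=3$ and $P=1$, we may therefore assume equality in (5.4).

Let $k\ge4$, so that $P\le1/2$ and $Q\ge10P/11$. The number $L=(\tau-Q)/(1+P+\tau)$ satisfies
$$(k-1)L\le\frac{\tau-8P/11}{1+\tau}\le\frac23\Bigl(\frac12-\frac{8P}{11}\Bigr).$$
So $L\le1/9$ and $1+kL\le(143-64P)/99$. Since $U\le P^2/(1-P)\le P$, we have $\beta\ge79P/99$, and therefore $U\le99P^2/89$. Now $k(Q-LU)\le1+P+U$ gives
$$\frac{7P}{11}\le U(1+kL)\le\frac{P^2(143-64P)}{89}\le\frac{111}{178}P,$$
which is false.

Let $k=3$ and $P<1$, and put $\xi=1-P$. Then
$$\beta\ge P+\frac\xi3-\frac{2\xi U}{3(2+P)}.$$
If $\beta=P-d$ with $0<d\le P$, this gives $(d+\xi/3)(1-d)\le2\xi/9$. But the left side is at least $\xi/3$, because $1-d\ge\xi$. So $\beta\ge P$ and $U\le P^2$. Using $P/(2+P)\le1/3$, we obtain
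$$3+4P+2P^2\le9\beta\le3+3P+3P^2,$$
which is false for $0<P<1$. Hence $P=1$, and (5.4) forces the original $Q$ to be 1. □

Let $G$ be the ultraproduct of the $G_n$ along a nonprincipal ultrafilter. Its edges carry the Loeb probability measure, the limit of the uniform measures; see Elek and Szegedy (2012). The components of $G$ are countably infinite and have measure zero. As degrees are bounded, the union of the components meeting a null set is null.

The inner products of the vectors $1_z-1_{z'}$ are bounded and so have limits. When finitely many edges are moved, the determinant changes by a factor that is a polynomial in these inner products. All such factors are therefore at most one in $G$.

The vectors $L_z=d_z(1_z-\Pi1_z)$ satisfy $\langle L_z,x\rangle=x(z)$, and their Gram matrix is the Laplacian. Projecting onto their closed span gives the usual decomposition into wired and harmonic parts (Lyons and Peres, 2016, Chapter 9):
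$$\langle\psi,\psi'\rangle=g(\psi,\psi')+\langle H(\psi),H(\psi')\rangle \tag{5.5}$$
for finitely supported $\psi,\psi'$ with sum zero. Here $g$ is the Green function grounded at infinity, which vanishes between different components. The vector $H(z)$ is the part of $1_z-1_{z_0}$ orthogonal to that span, for a fixed vertex $z_0$. Both are extended linearly. The function $g$ is finite because resistances are bounded. By Proposition 5 it stays finite after any one edge is deleted.

**Proposition 7** *With parameters taken with respect to $g$, almost every edge lies in a component $T$ with the following properties.*

*(a) $H$ has a constant value $o$ on $T$.*

*(b) $T$ is a tree without light vertices, and its edges have $\gamma=0$ and $\alpha,\beta\le\tau$.*

*(c) For each edge of $T$ there is a sequence of edges, in distinct components, whose parameters tend to those of the given edge. On these components $H$ is constant, with values tending to $o$.*

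**Proof.** By (5.5), an edge $e=wu$ has
$$h_e=[g(w,w)-g(w,u)]+[g(u,u)-g(w,u)]+|H(w)-H(u)|^2.$$
Each bracket sums to one over the edges at its vertex. So the sum of the brackets has mean $\lim(a+b)/N$, which is also the mean of $h_e$. This proves (a).

Take edges $wu$ and $w'u'$ in different components satisfying (a), and replace them by $wu'$ and $w'u$. With $W=\gamma+\gamma'+|H(w)-H(w')|^2$, the determinant is multiplied by
$$\frac{(1+\alpha+\beta'+W)(1+\alpha'+\beta+W)-W^2}{ss'}.$$
Hence $W(s+s')\le-(\alpha-\alpha')(\beta-\beta')$. For almost every edge, each neighbourhood of its pair $(\alpha,\beta)$ has positive measure. This proves (c), and also that $\gamma=0$ almost everywhere. An edge on a cycle has $\gamma>0$, so almost every edge lies in a tree.

Let $P,Q$ be the essential suprema of $g(z,z)$ on $A,B$. Moving the $B$-end of a typical edge to a vertex $v\in B$ of another component multiplies the determinant by at least $(1+\alpha+g(v,v))/s$. So $\beta\ge Q$ almost everywhere, and likewise $\alpha\ge P$. The mean of $1/s=1-h_e$ is at least $1-2/k=1/(1+2\tau)$. Therefore $P+Q\le2\tau$, with equality only if $(\alpha,\beta)=(P,Q)$ almost everywhere.

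Suppose that light vertices have positive measure, say in $B$. Then so do heavy ones. By (5.2), $Q\ge Q':=(1+P)/(k-1)$, whence $P,Q'\le\tau$. Apply Proposition 6 with $P,Q'$ and the edge given by (5.2) at a typical heavy vertex. We get $k=3$ and $P=Q'=1$, so $P+Q=2\tau$. Then $\alpha=\beta=1$ almost everywhere, and almost all degrees are 3. This is a contradiction.

Finally, in a tree with degrees at least $k$, Rayleigh's monotonicity principle bounds $\alpha$ and $\beta$ by the resistance $\tau$ of the infinite $(k-1)$-ary tree. □

Choose such a tree $T$, avoiding the finitely many vertices under study. For vertices outside $T$ put
$$\Gamma(z,z')=g(z,z')+\langle H(z)-o,H(z')-o\rangle.$$
By (5.5), $\Gamma$ induces the limiting inner product on vectors with sum zero.

It is also a limit of Green functions of finite networks. Grounding a ball $F\subset T$ amounts to projecting away the affine hull of $\{1_z:z\in F\}$. By (5.5), the resulting Green function outside $T$ is $\Gamma+c_F$, where $c_F$ is the resistance from $F$ to infinity in $T$. By (b), $c_F\to0$ as $F$ grows. Thus Rayleigh's principle, nonnegativity of the parameters, (5.1) and (5.2) hold for $\Gamma$. They continue to hold after vertices are joined to the ground by resistors, with (5.2) applied at the other vertices. From now on, parameters outside $T$ refer to $\Gamma$.

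Fix an edge of $T$, with parameters $\alpha',\beta'\le\tau$ and $s'=1+\alpha'+\beta'$. By (c) and continuity, we may use any finite number of *spare edges*. The ends of a spare edge are joined to the ground by resistances $\alpha',\beta'$ and are electrically independent of all other vertices. We use two operations, together with their mirror images under interchange of $A$ and $B$.

(I) Move the $B$-end of a spare edge to $v\in B$. This multiplies the determinant by $(1+\alpha'+\Gamma(v))/s'$ and joins $v$ to the ground by a resistance $1+\alpha'$. The abandoned vertex $u'$ has $\Gamma(u')=\beta'$.

(II) Move the $B$-end of an edge to an independent vertex $u'\in B$. This multiplies the determinant by $(1+\alpha+\gamma+\Gamma(u'))/s$.

Use (I) alone, and then (II) alone with $u'$ an end of an intact spare edge. For all vertices and edges outside $T$, this gives
$$\Gamma\le\alpha'\text{ on }A,\qquad\Gamma\le\beta'\text{ on }B,\qquad\alpha\ge\gamma+\frac{\alpha'(1+\beta')}{s'},\qquad\beta\ge\gamma+\frac{\beta'(1+\alpha')}{s'}. \tag{5.6}$$
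Next perform (I) at $v$, with $Q=\Gamma(v)$, followed by (II) with the abandoned vertex. The parameters of any edge, computed *after* (I), must satisfy $(1+\alpha'+Q)(1+\alpha+\beta')\le ss'$. For every $0\le P\le\alpha'$, this implies
$$\beta\ge Q-\frac{(\beta'-Q)(\alpha-\alpha')}{s'}\ge Q-\frac{(\tau-Q)(\alpha-P)_+}{1+P+\tau}. \tag{5.7}$$

**Proposition 8** *$G$ has no light vertex.*

**Proof.** Suppose $v\in B$ is light. As the mean degree in each $G_n$ is at least $k$, there is a heavy $u\in B$. Let $Q=\Gamma(v)$, and let $P>0$ be the largest value of $\Gamma$ at a neighbour of $u$ or $v$. By (5.6), $P\le\alpha'\le\tau$ and $Q\le\beta'\le\tau$.

Perform (I) at $v$, and only then choose the edge at $u$ given by (5.2). Operation (I) does not increase $\Gamma$ at the neighbours of $u$. So (5.1) and (5.7) show that this edge satisfies (5.3).

We verify (5.4). In the original network, (5.2) and (5.6) give
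$$(k-1)Q\ge1+\frac{P(1+Q)}{1+P+Q}.$$
For $k\ge4$, the bounds $Q\ge1/(k-1)$ and $P\le\tau$ make the last term at least $8P/11$.

Let $k=3$. Then $v$ has degree two and $1/2\le Q\le1$. Starting from the original network, perform the mirror image of (I) at a vertex where $P$ is attained. The two edges at $v$ are in series. So their parameters $(\alpha,\beta)$ now have the form $(a_1,1+a_2)$ and $(a_2,1+a_1)$, with $a_1\le a_2$. By (5.1) and the mirror image of (5.7),
$$Q\ge\frac{(1+a_1)(1+a_2)}{2+a_1+a_2},\qquad P\ge\frac{2a_2}{2+a_2},\qquad a_1\ge P-\frac{(1-P)(1+a_2-Q)}{2+Q}.$$
Put $z_i=1+a_i-Q\ge0$ and $z^*=1+2P-Q$. These inequalities imply
$$z_1z_2\le Q^2,\qquad z_1\le z_2\le z^*,\qquad z_1\ge\ell(z_2),\quad\text{where }\ \ell(z)=1+P-Q-\frac{(1-P)z}{2+Q}.$$
Suppose $3Q<1+2P$. Then $\ell(Q)\ge(2+4P)/3-Q>Q$. As $\ell$ is nonincreasing, this forces $z_2>Q$. Also $z^*>2Q$, and
$$\ell(z^*)-\frac Q2>\frac12-\frac{(1-P)(1+2P)}{5/2}\ge\frac1{20}.$$
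Thus the concave function $z\ell(z)$ exceeds $Q^2$ at both ends of $[Q,z^*]$, and so also at $z_2$. This contradicts $z_1z_2\le Q^2$ and proves (5.4).

Proposition 6 now gives $k=3$ and $P=Q=\alpha'=\beta'=1$. Start again from the original network and perform (I) at $v$; its factor is one. As long as a neighbour of $u$ has $\Gamma=1$, perform the mirror image of (I) there. Each such step has factor one and lowers that value strictly. After finitely many steps, all neighbours of $u$ have $\Gamma<1$.

Choose an edge at $u$ with $3\beta\le1+\alpha$. If $\beta\ge1$, then $\alpha\ge2$ and $\alpha(1+\beta)/s\ge1$, contrary to (5.1). So $\beta<1$. Operation (II), with the vertex abandoned in the first step, has factor at least $(2+\alpha)/(1+\alpha+\beta)>1$. This contradicts optimality. □

**Proof of Theorem 1.** By Proposition 8 we may assume that every $G_n$ has minimum degree at least $k$. Take a minimum cut, with $\lambda\le k-1$ edges. Both of its sides are connected. Let $S$ be the side spanning fewer edges.

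The set $S$ spans more than $k(\operatorname{card}S-1)/2$ edges. Their leverages sum to at most $\operatorname{card}S-1$, the rank of their rows. If $\operatorname{card}S$ stays bounded, we obtain in $G$ an edge $e=wu$ inside $S$ with $h_e<2/k$. Otherwise we obtain one with $h_e\le2/k$ that meets no edge of the cut. In both cases its parameters satisfy $\alpha+\beta\le2\tau$, strictly in the first case.

Choose $T$ outside $S$ and away from the cut. Some edge of $T$ has $\alpha'/s'\le1/k$; call its first parameter $Z_A$. By (5.6), outside $T$ we have
$$\Gamma\le Z_A\le\tau\ \text{ on }A,\qquad\alpha\ge\gamma+(1-1/k)Z_A\ \text{ for every edge}.$$
Define $Z_B$ symmetrically. We may assume $Z:=Z_A\le Z_B$. Note that $Z\ge\Gamma(w)>0$.

Hold $S$ at a constant potential $V$ such that a unit current flows to the ground. Let $\nu$ be the distribution of the sources, which lie at the inner ends of the cut edges. These objects are defined in the finite grounded networks, and we take limits.

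Some cut edge carries a current $I\ge1/(k-1)$. By positivity of the Green function and Rayleigh's principle, the potential at its outer end is at least $I$ times the resistance from that end to the ground with the edge deleted. That resistance is at least $(1-1/k)Z$. Hence
$$V\ge\frac1{k-1}+\frac Zk.$$

For the edge $e$, we have $|1_w-\nu|^2=\Gamma(w)-V$ and $\langle1_w-\nu,x_e\rangle=\alpha/s$. The Cauchy–Schwarz inequality gives
$$\Gamma(w)\ge V+\frac{\alpha^2}{s(\alpha+\beta)}. \tag{5.8}$$
By (5.1), this says that $\gamma\ge V-\alpha\beta/(\alpha+\beta)$. So $\gamma\ge V-\tau/2\ge Z/k$, and consequently $\alpha\ge Z$. Returning to (5.8), we obtain
$$Z>\frac1{k-1}+\frac Zk+\frac{Z^2}{2\tau(1+2\tau)}.$$
The inequality is strict in the first case because $\alpha+\beta<2\tau$. In the second case (5.8) itself is strict: the vector $1_w-\nu$ is nonzero and has zero inner product with $L_u$, so it is not a multiple of $x_e$.

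With $c=Z/\tau\le1$, the last display becomes
$$\frac{k-1}{k-2}\,c-\frac{c^2}2>\frac k{k-1}.$$
The left side increases on $[0,1]$, so it is at most $k/(2(k-2))$. For $k\ge3$ this is at most $k/(k-1)$. This contradiction shows that (4.1) holds for only finitely many D-optimal designs. □

## 6 Examples with few levels

**Example 1. Three two-level factors**

Let $N=8j$. A regular half fraction repeated $2j$ times and the complete factorial repeated $j$ times are both orthogonal, and hence D-optimal. The half fraction is saturated, so the first design has $\mathcal M(X)=j$.

On the cube, three times the value of an additive function at a vertex equals the sum of its values at that vertex and its three neighbours, minus its value at the opposite vertex. So the second design has $m(\{e\},X)\le1/(3j)$ and $\mathcal M(X)\ge3j/2$. Theorem 1 therefore does not extend to three factors without a condition on the levels.

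**Example 2. Saturated orthogonal arrays**

Let $b$ be a prime power, and take $t=b+1$ factors with $b$ levels each. An orthogonal array of strength two with $b^2$ runs, repeated $j$ times, has the same normalized information matrix as the complete factorial. It is therefore D-optimal. Since $p=b^2$, it has $\mathcal M(X)=\lceil j/2\rceil$, although $\delta=k=jb$. So the constant $C_t$ in Theorem 2 cannot be chosen independently of $t$.
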